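# The Exact Price of Decomposing Multi-class Classification into Subproblems with Few Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classifiers for $m$ classes are often trained by decomposition, as in the one-against-one method, because treating all classes together is expensive. We determine how much accuracy this must lose. We consider methods that access a family of score functions only through an exact solver for problems with at most $k$ labels. They may choose these problems adaptively and combine the answers in any way. For every cost matrix, we characterize the best factor by which they can approximate the all-together optimum, up to an arbitrarily small additive error, in the worst case over distributions and score families. If costs depend only on the true class, the factor is $2-2/m$ for $k=2$. For fixed $k$, it increases with $m$ to $1+1/(\lfloor (k+1)^2/4\rfloor-1)$. Over arbitrary cost matrices, the factor is unbounded for $k\le 1+\sqrt{(m-1)/3}$ and at most 2 for $k\ge 3\sqrt m+2$. The same two factors govern the Pareto frontiers of class errors and of confusion matrices, respectively. For a finite family $F$ and fixed $m$ and accuracy, they are attained with $O(\log|F|)$ examples and a bounded number of calls. Any smaller factor requires the product of these two resources to be nearly linear in $|F|$.

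*Keywords:* Multiple objective programming, Multi-class classification, One-against-one method, Pareto frontier, Discrete moment problem

## 1. Introduction

Supervised classification is a basic tool of data analysis, and many of its best understood methods separate only two classes. The support vector machine (SVM) of Cortes and Vapnik (1995) is the standard example. Applications, however, often involve many classes.

There are two usual ways to handle them. All-together methods fit one score per class in a single optimization problem, e.g. Crammer and Singer (2001). Decomposition methods solve small problems and combine the results. Among the latter, the one-against-one method is widely recommended on experimental grounds (Hsu and Lin, 2002).

When errors have different costs, the object of interest is a Pareto frontier. Tatsumi and Tanino (2014) survey multi-objective SVMs that require large cone programs. Liu, Martín-Barragán and Prieto (2021) proposed a projected multi-objective SVM, called PM, whose Pareto-optimal solutions all come from one binary problem per pair of classes. Their aim was to handle asymmetric costs cheaply, and they assessed the resulting frontier of class accuracies by experiment. This raises a general question: how close can training on a few classes at a time come to the frontier of the all-together model?

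Earlier theory answers different questions. Guruswami and Sahai (1999) and Allwein et al. (2000) bound the multi-class error by the errors of binary learners. Beygelzimer et al. (2009) obtain constant-factor reductions for regret against the Bayes rule, rather than against the best member of a model. Daniely et al. (2012) compare the expressive power and sample complexity of the two approaches. Diakonikolas et al. (2026) give robust polynomial-time learners for linear machines under Gaussian marginals. Hu et al. (2026) treat many losses at once, using learners for the full multi-class family. We know of no earlier determination of the optimal distribution-free factor, even for pairs.

In this paper, we find this factor for every cost matrix and every subproblem size $k$. First, we give a reweighting method and a lower bound that match. Second, we compute the factor when costs depend only on the true class. One round of pairwise training can lose a factor $m-1$. Repeated rounds lose exactly $2-2/m$, and triples of classes lose at most $4/3$. Finally, we show that general costs behave differently. Pairs guarantee no finite factor, even for three classes. A bounded factor becomes possible exactly when $k$ reaches the order of $\sqrt m$.

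These results concern access to the model through a solver. The output need not belong to the model, and the lower bound is a worst case over score families. For linear machines, we prove a lower bound only for pairs and under a more restricted form of access.

Several ingredients are borrowed. The method uses Hedge (Freund and Schapire, 1997) to correct a forecast, in the spirit of agnostic boosting (Kalai and Kanade, 2009) and omniprediction (Gopalan et al., 2022). Turning a relaxation gap into an oracle lower bound parallels Vondrák (2013), and random decoy hypotheses are familiar from lower bounds for boosting (Karbasi and Larsen, 2024). The factors are values of discrete moment problems (Prékopa, 1990). The scale $\sqrt m$ is that of approximate inclusion–exclusion (Linial and Nisan, 1990). Chierichetti et al. (2024) found this scale for recovering the choice probabilities of a random ranking from small subsets, which is the closest precedent for Theorem 4.3.

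Section 2 defines decomposition methods. Section 3 presents the reweighting method and proves it optimal. Section 4 computes the factors, and Section 5 concludes.

## 2. Multi-class classification

Let $G=\{1,\dots,m\}$, with $m\ge3$, and let $2\le k\le m$. Examples $(X,Y)\in\mathcal X\times G$ are drawn independently from a distribution $D$. We make the usual measurability assumptions.

Let $F$ be a family of score functions $f:\mathcal X\to\mathbb R^m$. Breaking ties by index, we regard $f(x)$ as a ranking of $G$. For a ranking $\sigma$ and a nonempty $S\subseteq G$, let $\sigma_S$ be the highest ranked label in $S$. Put $f_S(x)=f(x)_S$ and $F_S=\{f_S:f\in F\}$. The all-together classifiers are the functions $f_G$. For affine scores, these are the linear machines, and $F_{\{p,q\}}$ consists of half-spaces. From now on, $S$ ranges over the nonempty sets of at most $k$ labels.

A cost matrix $C$ has entries $c(p,q)\in[0,1]$, with $c(p,p)=0$. The risk of a possibly randomized classifier is $R_C(g)=\mathbb E\,c(Y,g(X))$, and $\mathrm{opt}_C=\inf_{f\in F}R_C(f_G)$.

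Given objectives $C^1,\dots,C^J$, a target $e\in[0,1]^J$ is *attainable* if some finite mixture of all-together classifiers has $R_{C^j}\le e_j$ for every $j$. The minimal attainable targets form the Pareto frontier.

The ordinary one-against-one method trains each pair once and predicts by majority vote (Max Wins). PM also weights the two classes of each pair and shifts the thresholds. Such schemes have the following limitation, even if each pair problem is solved exactly for its true error.

**Property 2.1.** *Let all off-diagonal costs equal 1.*

*(1) Max Wins applied to minimizers of the pairwise errors has risk at most $(m-1)\,\mathrm{opt}_C$.*

*(2) There are $D$, $F$ and a choice of minimizers, for all pairs and all nonnegative class weights, such that every classifier depending on $x$ only through their scores has risk at least $(m-1)\,\mathrm{opt}_C>0$.*

*Proof.* An error of $f_G$ causes at most $m-1$ errors in the pairs containing $Y$, and a correct prediction causes none. Max Wins errs only if one of these pairs errs. This proves (1).

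For (2), use unnormalized masses. Give class $p$ a point $x_p$ of mass $1/2$, and a point $x_{pq}$ of mass 1 for each $q\ne p$. Let $F=\{f^*,f^+,f^-\}$, where:

- $f^*$ ranks $p$ last at $x_p$ and first at every $x_{pq}$.
- Each of $f^\pm$ ranks $p$ first at $x_p$. It has the same scores at $x_{pq}$ and $x_{qp}$, with $p,q$ in the first two places. There, $f^+$ prefers the smaller label and $f^-$ the larger.

In the pair $\{p,q\}$, the vectors of class errors are $(1/2,1/2)$, $(0,1)$ and $(1,0)$. So one of $f^\pm$ is optimal for any weights. Neither distinguishes $x_{pq}$ from $x_{qp}$, which forces error $m(m-1)/2$. The optimum, attained by $f^*$, is $m/2$. □

We therefore allow much more freedom. A *$k$-class decomposition method* receives $n$ examples and makes at most $T$ adaptive calls. A call specifies a set $S$ and real losses $L_{ib}$, for $i\le n$ and $b\in S$. An exact solver returns some
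$$
h\in\operatorname*{argmin}_{h\in F_S}\ \sum_{i=1}^n L_{i,h(x_i)}. \tag{1}
$$
The method has no other access to $F$. It may randomize, use unlimited computation and output any classifier. Eq. (1) permits arbitrary reweighting and relabeling of the examples.

We need two standard facts. First, Hedge starts from the uniform vector $\pi_1$ on $M$ coordinates and sets $\pi_{t+1,j}\propto\pi_{tj}\exp(\eta u_{tj})$. For $N$ rounds with gains in $[-B,B]$, the step $\eta=B^{-1}\sqrt{2\log M/N}$ gives
$$
\max_j\frac1N\sum_{t=1}^N u_{tj}\le\frac1N\sum_{t=1}^N\pi_t\cdot u_t+B\sqrt{\frac{2\log M}{N}}. \tag{2}
$$

Second, let $d\ge1$ bound the Natarajan dimensions of the classes $F_S$. These are at most $\log_2|F|$, and at most $k(l+1)$ for linear machines on $\mathbb R^l$. On $n_0\ge d$ points, $F_S$ has at most $(3k^2n_0/d)^d$ patterns (Haussler and Long, 1995). Fix any loss bounded in absolute value by $B$. By symmetrization, the largest difference between empirical and true loss over $F_S$ has expectation at most
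$$
\zeta=4B\sqrt{d\log(3k^2n_0/d)/n_0}. \tag{3}
$$

## 3. Reweighted decomposition method

The obstacle to decomposition is a ranking that is informative about the class although its small comparisons are not. Call a family $\mu=(\mu_y)_{y\in G}$ of distributions on rankings *$k$-blind* if, for each $S$, the law of $\sigma_S$ under $\mu_y$ does not depend on $y$.

For a probability vector $z$ on $G$, write
$$
c(z,b)=\sum_yz_y\,c(y,b),\qquad c_*(z)=\min_bc(z,b),\qquad V_C(z,\mu)=\sum_yz_y\,\mathbb E_{\sigma\sim\mu_y}c(y,\sigma_G).
$$
Define
$$
\alpha_k(C)=\inf\{\alpha\ge1:\ c_*(z)\le\alpha V_C(z,\mu)\ \text{ for all } z \text{ and all $k$-blind } \mu\}, \tag{4}
$$
with $\inf\emptyset=\infty$. This compares the best constant prediction with the best ranking whose information is invisible to the subproblems.

The method uses the dual of this comparison. Given $\alpha$, a *splitting of $(C,z)$ with slack $\tau$* is a collection of real numbers $\ell_S(y,b)$, for $y\in G$ and $b\in S$, such that
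$$
\sum_S\ell_S(y,\sigma_S)\le c(y,\sigma_G)\quad\text{for all } y,\sigma, \tag{5}
$$
$$
\alpha\sum_S\min_{b\in S}\sum_yz_y\,\ell_S(y,b)\ge c_*(z)-\tau. \tag{6}
$$
Its *size* is $\max_y\sum_S\max_b|\ell_S(y,b)|$. Let $\mathcal C$ be the convex hull of $C^1,\dots,C^J$.

**Lemma 3.1.** *Let $1\le\alpha<\infty$.*

*(1) If $(C,z)$ has a splitting with zero slack for every positive $z$, then $\alpha_k(C)\le\alpha$.*

*(2) If $\alpha_k(C)\le\alpha$ for all $C\in\mathcal C$, then for each $\tau>0$ there is a finite list that contains a splitting with slack $\tau$ for every $C\in\mathcal C$ and every $z$.*

The proof is in Appendix A. Assign a splitting of size at most $B$ to each $(C,z)$, for instance the first valid one in the list. Given a target $e$, the method is as follows.

**Step 1.** Let $z_1(x)$ be uniform on $G$ for every $x$, and let $\pi_1$ be uniform on the objectives.

**Step 2.** For $t=1,\dots,N$:

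- **Step 2.1.** Put $C_t=\sum_j\pi_{tj}C^j$. Let $g_t(x)$ minimize $c_t(z_t(x),b)$ over $b$, and let $\ell^{t,x}$ be the splitting assigned to $(C_t,z_t(x))$.
- **Step 2.2.** Take $n_0$ fresh examples. For each $S$, call the solver on them with $L_{ib}=\ell_S^{t,x_i}(y_i,b)$, obtaining $h_{t,S}$.
- **Step 2.3.** Update $z_t(x)$ by Hedge with the gains
$$
u_t(x,y)=c_t(y,g_t(x))-\alpha\sum_S\ell_S^{t,x}(y,h_{t,S}(x)),\qquad y\in G.
$$
Update $\pi_t$ by Hedge with the gains $\widehat R_{C^j}(g_t)-\alpha e_j$, where $\widehat R$ is the risk on the fresh examples.

**Step 3.** Output the uniform mixture $\hat g$ of $g_1,\dots,g_N$.

The vector $z_t(x)$ is computed from the solver's answers at $x$, so it is available for any new object.

**Theorem 3.2.** *Suppose that $\alpha=\sup_{C\in\mathcal C}\alpha_k(C)$ is finite, and let $\varepsilon>0$. There is a constant $K$, depending only on $m$, $k$, the objectives and $\varepsilon$, with the following property. For every $D$, every $F$ with finite $d$, every exact solver and every attainable $e$, the method uses at most $K$ calls and $Kd$ examples and achieves*
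$$
\mathbb E\max_j\big(R_{C^j}(\hat g)-\alpha e_j\big)\le\varepsilon .
$$
*For a single cost matrix, no target is needed, and $\mathbb E\,R_C(\hat g)\le\alpha_k(C)\,\mathrm{opt}_C+\varepsilon$.*

*Proof.* By Eq. (6), $\sum_yz_t(x)_y\,u_t(x,y)\le\tau$, whatever the solver returns. Also $|u_t|\le1+\alpha B$. Hence Eq. (2) gives, for every $x$ and $y$,
$$
\frac1N\sum_tu_t(x,y)\le\tau+(1+\alpha B)\sqrt{2\log m/N}=:\varepsilon_1. \tag{7}
$$

Condition on the rounds before $t$, which determine $\pi_t$, $g_t$ and $\ell^{t,x}$. For any $f\in F$, the empirical loss of $h_{t,S}$ is at most that of $f_S$. There are at most $m^k$ sets $S$. So, for an independent example $(X,Y)$, Eqs. (3) and (5) give
$$
\mathbb E\sum_S\ell_S^{t,X}(Y,h_{t,S}(X))\le\mathbb E\sum_S\ell_S^{t,X}(Y,f_S(X))+m^k\zeta\le R_{C_t}(f_G)+m^k\zeta. \tag{8}
$$
Averaging over a mixture that attains $e$, we may replace $R_{C_t}(f_G)$ by $\sum_j\pi_{tj}e_j$. Taking expectations in Eq. (7) then yields
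$$
\mathbb E\,\frac1N\sum_t\sum_j\pi_{tj}\big(R_{C^j}(g_t)-\alpha e_j\big)\le\varepsilon_1+\alpha m^k\zeta .
$$

The estimates $\widehat R_{C^j}(g_t)$ are conditionally unbiased. By Hoeffding's lemma, their largest error over $j$ has expectation at most $\sqrt{\log(2J)/n_0}$. The gains for $\pi_t$ lie in $[-\alpha,\alpha]$. A second use of Eq. (2) gives
$$
\mathbb E\max_j\big(R_{C^j}(\hat g)-\alpha e_j\big)\le\varepsilon_1+\alpha m^k\zeta+\alpha\sqrt{\frac{2\log J}{N}}+\sqrt{\frac{\log(2J)}{n_0}}. \tag{9}
$$
Take $\tau=\varepsilon/2$, which fixes $B$ by Lemma 3.1, and then take $N$ and $n_0/d$ large enough. If $J=1$, the target does not affect the method, so the bound holds for every attainable $e$ at once. □

We now show that a smaller factor requires resources comparable to the size of the whole family.

**Theorem 3.3.** *Suppose that $1\le\alpha<\alpha_k(C)$ for some $C\in\mathcal C$. There are $\varepsilon,K>0$, depending only on $m$, $k$, the objectives and $\alpha$, with the following property. For every $k$-class decomposition method on $\mathcal X=\mathbb N$ with $n\ge1$ examples and $T\ge1$ calls, there are a distribution $D$, a family $F$ with*
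$$
|F|\le KnT\log(2T),
$$
*an exact solver and an attainable target $e$ for which*
$$
\mathbb E\max_j\big(R_{C^j}(\hat g)-\alpha e_j\big)\ge\varepsilon .
$$
*This holds even if the method knows $e$ and each call returns the whole score function of its minimizer.*

*Proof.* Write $C=\sum_j\pi_jC^j$. By Eq. (4), there are $z$ and a $k$-blind $\mu$ with
$$
c_*(z)-\alpha V_C(z,\mu)=6\varepsilon>0 .
$$
Put $e_j=\min\{1,V_{C^j}(z,\mu)+\varepsilon/\alpha\}$.

We construct a random instance. Let $X$ be uniform on $\{1,\dots,W\}$. Independently for each $x$, draw a label $y(x)\sim z$ and then a ranking $f^*(x)\sim\mu_{y(x)}$. Set $Y=y(X)$. Independently of these, draw $M$ decoy functions whose values are independent rankings with law $\mu_1$. The family $F$ lists the decoys first and $f^*$ last, and the solver returns the first minimizer.

Choose $W\ge n/\varepsilon$ so large that $f_G^*$ attains $e$ with probability at least $1-\varepsilon$. This is possible by the law of large numbers.

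Condition on the training sample. Encode the predictions of a function $f_S$ on the sample as a zero-one vector in $\mathbb R^{n\times|S|}$. The objective in Eq. (1) is linear in this vector. By blindness, the vector of $f^*$ has the same conditional law $\nu_S$ as that of each decoy, and it is independent of the decoys.

We use the $\varepsilon$-net theorem for half-spaces (Blumer et al., 1989). For any probability measure on $\mathbb R^s$ and $\eta,\delta\in(0,1/2)$, a sample of size
$$
O\big(\eta^{-1}(s\log(1/\eta)+\log(1/\delta))\big)
$$
meets every open half-space of measure at least $\eta$, with probability at least $1-\delta$. Take $s\le nk$, $\eta=\varepsilon/T$ and $\delta=\varepsilon2^{-m}$. For some $M$ with $M+1\le KnT\log(2T)$, the decoys then form such a net for every $\nu_S$, with probability at least $1-\varepsilon$.

Run the method a second time, with the same sample and random seed, but with a solver that uses only the decoys. Given the sample, the seed and the decoys, all calls of this run are fixed. For each call, the vectors that are strictly better than all decoys form an open half-space, possibly empty, that contains no decoy. On the net event, $f^*$ falls in it with probability less than $\eta$. Hence the two runs coincide with probability at least $1-2\varepsilon$.

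Given the sample, the output of the second run is independent of the labels of the unsampled points. Its expected risk is therefore at least $(1-n/W)c_*(z)\ge c_*(z)-\varepsilon$. So the actual output satisfies $\mathbb E\,R_C(\hat g)\ge c_*(z)-3\varepsilon$.

It follows that $\Delta=R_C(\hat g)-\alpha\sum_j\pi_je_j$ has expectation at least $2\varepsilon$. Since $\Delta\le1$, the instances in which $e$ is not attainable contribute at most $\varepsilon$. Some instance with attainable $e$ thus has $\mathbb E\Delta\ge\varepsilon$. Finally, $\Delta\le\max_j(R_{C^j}(\hat g)-\alpha e_j)$. □

In view of Theorems 3.2 and 3.3, we call $\sup_{C\in\mathcal C}\alpha_k(C)$ the *optimal factor* for the given objectives.

## 4. Computation of the optimal factors

For $j\ge2$, consider the distributions on $\{0,\dots,j-1\}$ whose first $k-1$ moments equal those of the uniform distribution. Let $w^+_{k,j}$ and $w^-_{k,j}$ be the largest and smallest mass that they can put at 0. By linear programming duality,
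$$
w^+_{k,j}=\min_{P\ge\mathbf 1_{\{0\}}}\frac1j\sum_{r=0}^{j-1}P(r),\qquad
w^-_{k,j}=\max_{Q\le\mathbf 1_{\{0\}}}\frac1j\sum_{r=0}^{j-1}Q(r). \tag{10}
$$
Here $P$ and $Q$ are polynomials of degree less than $k$, and the inequalities are imposed on $\{0,\dots,j-1\}$. Put
$$
a_{k,j}=\frac{1-1/j}{1-w^+_{k,j}},\qquad \kappa_k=\Big\lfloor\frac{(k+1)^2}{4}\Big\rfloor .
$$

Rankings enter as follows. Let $A$ be a set of $j$ labels, and let $r_A(y,\sigma)$ count the labels of $A$ ranked above $y\in A$. If this count is $r$, then among the $i$-subsets of $A$ containing $y$, the fraction in which $y$ is highest equals
$$
\psi_{ij}(r)=\binom{j-1-r}{i-1}\Big/\binom{j-1}{i-1}. \tag{11}
$$
This polynomial has degree $i-1$, value 1 at $r=0$ and uniform mean $1/i$.

Choose an optimal $P_j$ in Eq. (10) of degree less than $\min(k,j)$. Rescaling shows that $P_j(0)=1$. We can therefore write
$$
1-P_j=\sum_{i=2}^{\min(k,j)}\gamma_{ij}(1-\psi_{ij}). \tag{12}
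$$

Eq. (11) also provides blind families. Let $\nu$ satisfy the moment conditions with $j=m$. Let $\mu^{p,\nu}$ place $r\sim\nu$ labels above $p$, with the labels other than $p$ in uniformly random order. If $p\in S$, then $\sigma_S=p$ with probability $\mathbb E_\nu\psi_{|S|,m}=1/|S|$. By symmetry among the other labels, $\sigma_S$ is uniform on every $S$. So any family made of these distributions is $k$-blind.

**Lemma 4.1.** *(1) The number $a_{k,j}$ is nondecreasing in $j$, exceeds 1 for $j>k$, and tends to $\kappa_k/(\kappa_k-1)$ as $j\to\infty$. Moreover, $B_k=\sup_j\sum_i|\gamma_{ij}|$ is finite.*

*(2) We have $a_{2,j}=2-2/j$, and we may take $\gamma_{2j}=1$.*

*(3) We have $w^-_{k,m}=0$ if $k=2$ or $3(k-1)^2\le m-1$.*

*(4) We have $mw^-_{k,m}\ge1/2$ if $k\ge3\sqrt m+2$. For an absolute constant $K$ and $0<\delta\le1/3$, we have $mw^-_{k,m}\ge1/(1+\delta)$ if $k\ge K\sqrt{m\log(1/\delta)}$.*

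The proof is in Appendix B. We first consider costs that depend only on the true class.

**Theorem 4.2.** *Let $c(p,q)=\lambda_p\in[0,1]$ for $p\ne q$. Then $\alpha_k(C)\le a_{k,m}$, with equality if all $\lambda_p$ are positive. For $\alpha=a_{k,m}$ and positive $z$, there is an explicit splitting with zero slack and size at most $B_k$.*

*Proof.* For the lower bound, let $\nu$ attain $w^+_{k,m}$. Take $\mu_y=\mu^{y,\nu}$ and $z_y\propto1/\lambda_y$. Then
$$
\frac{c_*(z)}{V_C(z,\mu)}=\frac{m-1}{m(1-w^+_{k,m})}=a_{k,m}.
$$

For the upper bound, sort the numbers $v_y=\lambda_yz_y$ as $v_{(1)}\ge\dots\ge v_{(m)}$, and put $v_{(m+1)}=0$. Let $A_j$ contain the first $j$ labels in this order, and let $\theta_j=v_{(j)}-v_{(j+1)}$. Then
$$
\sum_{j:\,y\in A_j}\theta_j=\lambda_yz_y,\qquad c_*(z)=\sum_yv_y-v_{(1)}=\sum_j(j-1)\theta_j. \tag{13}
$$
Set $\ell_S=0$ for singletons. For the other sets, define
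$$
\omega_S=\sum_{j:\,S\subseteq A_j}\frac{\theta_j\,\gamma_{|S|,j}}{\binom{j-1}{|S|-1}},\qquad
\ell_S(y,b)=\frac{\omega_S}{z_y}\,\mathbf 1\{y\in S,\ b\ne y\}. \tag{14}
$$
By Eq. (13), the size is at most $B_k$. By Eqs. (11) and (12),
$$
\sum_S\ell_S(y,\sigma_S)=\sum_{j\ge2:\,y\in A_j}\frac{\theta_j}{z_y}\Big(1-P_j\big(r_{A_j}(y,\sigma)\big)\Big).
$$
This is zero if $\sigma_G=y$. It is always at most $\lambda_y$, since $P_j\ge0$ on its grid. Thus Eq. (5) holds.

Next, $\sum_yz_y\ell_S(y,b)=(|S|-1)\omega_S$ does not depend on $b\in S$. We may therefore evaluate the sum in Eq. (6) at $b=\sigma_S$, for any one ranking $\sigma$. As $y$ runs through $A_j$, its rank in $A_j$ takes each of the values $0,\dots,j-1$ once. So the sum equals
$$
\sum_{j\ge2}\theta_j\,j\,(1-w^+_{k,j})=\sum_{j\ge2}\frac{(j-1)\theta_j}{a_{k,j}}\ge\frac{c_*(z)}{a_{k,m}},
$$
by Lemma 4.1(1). This is Eq. (6) with zero slack, and Lemma 3.1(1) completes the proof. □

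With the splitting in Eq. (14), the call for $S$ is a weighted error minimization on the examples of the classes in $S$, with their own labels. The weights may be negative for $k\ge3$. For $k=2$ they are nonnegative, so each round is an ordinary weighted one-against-one training.

General costs are governed by the other extreme of the same moment problem.

**Theorem 4.3.** *With the convention $1/0=\infty$,*
$$
\sup_C\alpha_k(C)=\frac1{m\,w^-_{k,m}}.
$$
*The supremum is the same over matrices with positive off-diagonal entries.*

*Proof.* Let $Q$ be optimal in Eq. (10) for $j=m$, and let $\mu$ be $k$-blind. By Eq. (11), $Q(r_G(b,\sigma))$ is a linear combination of the indicators $\mathbf 1\{\sigma_S=b\}$. Its mean $s_b$ under $\mu_y$ therefore does not depend on $y$.

Every rank is occupied exactly once, so $\sum_bs_b=mw^-_{k,m}$. Since $Q\le\mathbf 1_{\{0\}}$, we also have $\mu_y(\sigma_G=b)\ge\max(s_b,0)$. Consequently,
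$$
V_C(z,\mu)\ge\sum_b\max(s_b,0)\,c(z,b)\ge mw^-_{k,m}\,c_*(z).
$$

Conversely, read labels modulo $m$. Let $c(y,y+1)=1$, and let the other off-diagonal costs equal $t\in(0,1)$. Take $z$ uniform and $\mu_y=\mu^{y+1,\nu}$, where $\nu$ attains $w^-_{k,m}$. Then $c_*(z)\ge1/m$ and $V_C(z,\mu)\le w^-_{k,m}+t$. Let $t\to0$. □

These two theorems determine how well the two natural Pareto frontiers can be approximated.

**Corollary 4.4.** *(1) For the $m$ class errors $\Pr(Y=p,\ g(X)\ne p)$, the optimal factor is $a_{k,m}$. It is attained with additive error $\varepsilon$ in $O_k(\varepsilon^{-2}\log m)$ rounds. Each round uses at most $m^k$ calls and $O_k(d\,m^{2k}\varepsilon^{-2}\log(m/\varepsilon))$ examples.*

*(2) For the $m(m-1)$ confusion probabilities $\Pr(Y=p,\ g(X)=q)$, $p\ne q$, the optimal factor is $1/(mw^-_{k,m})$. It is:*

- *infinite if $k=2$ or $k\le1+\sqrt{(m-1)/3}$;*
- *at most 2 if $k\ge3\sqrt m+2$;*
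- *at most $1+\delta$ if $k\ge K\sqrt{m\log(1/\delta)}$, with $K$ and $\delta$ as in Lemma 4.1(4).*

*Proof.* In (1), $\mathcal C$ consists of the matrices of Theorem 4.2 with $\sum_p\lambda_p=1$. Hedge keeps $z_t(x)$ positive, so the splitting in Eq. (14) can be used throughout. The resource bounds follow from Eq. (9) with $\tau=0$, $B=B_k$, $J=m$ and $\alpha\le2$.

In (2), $\mathcal C$ contains a positive multiple of every nonzero cost matrix, and $\alpha_k$ is invariant under scaling. Apply Theorem 4.3 and Lemma 4.1. □

Table 1 lists some values. By Lemma 4.1(1), no decomposition with $k<m$ is lossless.

**Table 1.** Optimal factor for the class errors as $m\to\infty$. Each value is an upper bound for all $m$.

| Classes per call, $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Factor | 2 | 4/3 | 6/5 | 9/8 | 12/11 | 30/29 |

Exact error minimization is often computationally hard. For pairs, an approximate solver is enough.

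**Corollary 4.5.** *Let the costs depend only on the true class. Suppose that, for nonnegative example weights, a solver returns a member of $F_{\{p,q\}}$ whose weighted error is at most $\rho$ times the minimum. Then $O(\varepsilon^{-2}\log m)$ one-against-one rounds, with the sample size of Corollary 4.4(1), give*
$$
\mathbb E\,R_C(\hat g)\le(2-2/m)\,\rho\,\mathrm{opt}_C+\varepsilon .
$$

*Proof.* Use Eq. (14) with $k=2$ and $J=1$. Eq. (7) holds for any answers. In Eq. (8), $R_{C_t}(f_G)$ is replaced by $\rho R_C(f_G)$. The rest of the proof of Theorem 3.2 is unchanged. □

Thus any polynomial-time approximation algorithm for half-spaces yields a polynomial-time learner that competes with $m$-class linear machines, at the cost of a further factor smaller than 2.

The family used in Theorem 3.3 is not linear. For pairs, the same obstacle already occurs for linear machines in the plane.

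**Property 4.6.** *For each $\tau>0$, there is a distribution on $\mathbb R^2\times G$ with equally likely classes on which a linear machine has error $1/2$, while the $m$ class-conditional probabilities of any half-plane are within $\tau$ of a common value in $[0,1]$.*

*Proof.* Divide the plane into $m$ equal sectors at the origin. They are the regions of a linear machine. Given $Y=p$, let $X=\xi\exp(U)(\cos\Theta,\sin\Theta)$. Here $\xi$ is a fair sign, $U$ is uniform on $[0,L]$, $\Theta$ is uniform over the angles of sector $p$, and the three are independent. The machine is correct exactly when $\xi=1$, up to a null set.

For a unit vector $w$ of angle $\phi$, the variable $w\cdot X$ is symmetric, and
$$
\log|w\cdot X|=U+\log|\cos(\Theta-\phi)|.
$$
The last term has expected absolute value at most $m\log2$, because the density of $\Theta$ is at most $m$ times the uniform density on the circle. So the conditional law of $w\cdot X$ is within total variation distance $(m\log 2)/L$ of the law of $\xi\exp(U)$. Take $L$ large. □

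For this distribution, consider any two-label problem with losses in $[0,1]$ that depend only on the class and the prediction. Some constant classifier is within $\tau$ of the optimal expected loss, so a solver with this tolerance may always return a constant. A method that sees $x$ only through the answers then has error $1-1/m$, however many calls it makes. The ratio to $1/2$ is again $2-2/m$.

## 5. Conclusions

We have determined the worst-case price of training at most $k$ classes at a time, for every cost matrix, when the model is accessed through an exact solver. For the frontier of class errors, small subproblems suffice: reweighted pairs lose a factor $2-2/m$, and groups of $k$ classes lose $1+O(k^{-2})$. For the frontier of full confusion matrices, pairs give no finite guarantee, and groups of order $\sqrt m$ are necessary and sufficient.

Unlike PM, the method is retrained for each cost matrix or target. We do not know whether one training with polynomially many calls in $m$ can serve all targets with the same factor. We also do not know whether linear score families admit better factors for $k\ge3$.

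## Appendix A. Proof of Lemma 3.1

(1) Let $\mu$ be $k$-blind. Average Eq. (5) over $y\sim z$ and $\sigma\sim\mu_y$. Each $\sigma_S$ is independent of $y$, so Eq. (6) gives $c_*(z)\le\alpha V_C(z,\mu)$. This extends to all $z$ by continuity.

(2) Fix $(C,z)$. Maximize $\sum_St_S$ over $(t,\ell)$, subject to Eq. (5) and to $t_S\le\sum_yz_y\ell_S(y,b)$ for all $S$ and $b\in S$. The dual program has a probability vector $p_S$ on each $S$ and numbers $M_y(\sigma)\ge0$. It reads
$$
\min\ \sum_{y,\sigma}M_y(\sigma)\,c(y,\sigma_G)\qquad\text{s.t.}\quad\sum_{\sigma:\,\sigma_S=b}M_y(\sigma)=z_y\,p_S(b)\quad\text{for all } y,S,b.
$$
Both programs are feasible, so they have optimal solutions of equal value.

For a dual solution, put $\mu_y=M_y/z_y$ when $z_y>0$. When $z_y=0$, we have $M_y=0$, and we let $\mu_y$ copy one of the distributions already defined. This family is $k$-blind, and the dual objective equals $V_C(z,\mu)\ge c_*(z)/\alpha$. Hence an optimal $\ell$ is a splitting with zero slack.

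Subtract $\tau/(2\alpha)$ from every entry of $\ell_{\{1\}}$. Both Eq. (5) and Eq. (6) with slack $\tau$ now hold strictly, so they hold in a neighborhood of $(C,z)$. The set of all pairs $(C,z)$ is compact, and finitely many such neighborhoods cover it. □

## Appendix B. Proof of Lemma 4.1

We start with (2). The polynomial $\psi_{2j}(r)=1-r/(j-1)$ is feasible in Eq. (10) and has mean $1/2$. The distribution with equal masses at $0$ and $j-1$ has the required first moment. Hence $w^+_{2,j}=1/2$. In particular, $w^+_{k,j}\le1/2$ for every $k\ge2$.

(1) By Eq. (10), $1-1/a_{k,j}$ is the least average of $P$ over $\{1,\dots,j-1\}$, among feasible $P$ with $P(0)=1$. Given such a $P$ for $j+1$, put
$$
\tilde P(r)=P(r)+\frac rj\big(P(r+1)-P(r)\big).
$$
This polynomial has degree less than $k$, equals 1 at 0, and is nonnegative on $\{0,\dots,j-1\}$. Moreover,
$$
\frac1{j-1}\sum_{r=1}^{j-1}\tilde P(r)=\frac1j\sum_{r=1}^{j}P(r).
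$$
This proves monotonicity.

If $j>k$, adding a small positive multiple of $(-1)^r\binom{j-1}{r}$ to the uniform distribution preserves the total mass and the required moments. So $w^+_{k,j}>1/j$, and $a_{k,j}>1$.

For the limit, we claim that
$$
\min\Big\{\int_0^1\varphi:\ \deg\varphi<k,\ \varphi(0)=1,\ \varphi\ge0\text{ on }[0,1]\Big\}=\frac1{\kappa_k}. \tag{B.1}
$$
We use two classical quadrature rules on $[0,1]$, both with positive weights and exact in degree $k-1$ (Davis and Rabinowitz, 1984).

- For odd $k$, the Radau rule has $s=(k+1)/2$ nodes, including 0, and weight $1/s^2$ at 0.
- For even $k$, the Lobatto rule has $s=k/2+1$ nodes, including 0 and 1, and weight $1/(s(s-1))$ at 0.

In both cases the weight at 0 is $1/\kappa_k$, which gives the lower bound in Eq. (B.1). Equality holds for the polynomial with double zeros at the interior nodes and, for even $k$, a simple zero at 1.

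Now put $\varphi_j(u)=P_j(ju)$. The Riemann sum $j^{-1}\sum_{r<j}|\varphi_j(r/j)|$ equals $w^+_{k,j}\le1/2$. On the polynomials of degree less than $k$, these sums converge to the $L^1[0,1]$ norm uniformly on the unit sphere. Hence the $\varphi_j$ form a bounded sequence. Every limit point is feasible in Eq. (B.1), so $\liminf_j w^+_{k,j}\ge1/\kappa_k$. Conversely, using $P(r)=\varphi(r/j)$ in Eq. (10), with $\varphi$ optimal, gives $\limsup_j w^+_{k,j}\le1/\kappa_k$.

Finally, the polynomials $1-\psi_{ij}(ju)$, for $2\le i\le k$, converge to the linearly independent polynomials $1-(1-u)^{i-1}$. So the coefficients in Eq. (12) are bounded in $j$.

(3) For $k=2$, the mean $(m-1)/2$ lies in $[1,m-1]$, so it can be matched without mass at 0.

Now let $3(k-1)^2\le m-1$, and let $Q$ be feasible in Eq. (10). We must show that $\sum_rQ(r)\le0$, and we may assume $Q(0)>0$. Put $H=\max_{[0,m-1]}|Q|$. Markov's inequality for polynomials gives
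$$
|Q'|\le\frac{2(k-1)^2H}{m-1}\le\frac{2H}3\quad\text{on }[0,m-1].
$$
Each point of this interval is within distance 1 of $\{1,\dots,m-1\}$, where $Q\le0$. So $Q\le2H/3$ throughout, and $Q$ must take the value $-H$ somewhere. At the nearest integer, $Q\le-2H/3$. This term offsets $Q(0)$, and all remaining terms are nonpositive.

(4) Let $s=\lceil\sqrt{m-1}\rceil$, and let $\mathcal T_s$ be the Chebyshev polynomial of degree $s$. Define
$$
\Phi(r)=\frac{m-1}{2s^2r}\Big(1-\mathcal T_s\Big(1-\frac{2r}{m-1}\Big)\Big).
$$
This is a polynomial of degree $s-1$, with $\Phi(0)=1$ and $0\le\Phi(r)\le1/r$ on $(0,m-1]$.

Let $\Psi$ be a polynomial with $\Psi(0)=1$ and $|\Psi|\le\delta$ on $\{1,\dots,m-1\}$. Put $Q(r)=(1-r)\Phi(r)^3\Psi(r)^2$. Then $Q\le\mathbf 1_{\{0\}}$ on the grid, $\deg Q<1+3\sqrt m+2\deg\Psi$, and
$$
\sum_{r=0}^{m-1}Q(r)\ge1-\delta^2\sum_{r\ge2}\frac{r-1}{r^3}\ge1-\frac{\delta^2}2 .
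$$
Taking $\Psi=1$ and $\delta=1$ proves the first assertion.

For $0<\delta\le1/3$, such a $\Psi$ exists with degree $O(\sqrt{m\log(1/\delta)})$. This is the symmetrized form of the small-error polynomial approximation to the OR function of Buhrman et al. (1999). Since $1-\delta^2/2\ge1/(1+\delta)$, the second assertion follows. □
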